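# Approximate Unitary Designs in Polylogarithmic Time from Locally Controllable Lattice Hamiltonians with Coloured Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random propagator of an $n$-qubit lattice Hamiltonian in which some coefficients are continuous Gaussian processes, for example Ornstein–Uhlenbeck processes. We assume that commutators of bounded depth, formed from the noisy terms and the static part, span all nearest-neighbour terms. We also assume that the noise has bounded second moments, is Hölder continuous, and is nondegenerate. For stationary noise, nondegeneracy holds if the spectral density matrix is bounded below by an inverse power of the frequency.

We prove that after time $k\,e^{O(\sqrt{\log k})}\,\mathrm{polylog}(n/\varepsilon)$ the propagator is, outside an event of probability at most $\varepsilon$, a unitary $k$-design with relative error $\varepsilon$. The noise may have any fixed strength and correlation time, and may be correlated in space. The theorem covers every bounded nearest-neighbour Hamiltonian whose couplings are bounded away from zero and whose local fields fluctuate along all three axes. It also covers the transverse-field Ising model with longitudinal field noise alone. As a consequence, for $\mathrm{polylog}(n)\le t\le 2^{n/2}$, preparing the evolved state with fidelity $1/2$ requires $n\,t^{1-o(1)}/\mathrm{polylog}(n)$ gates with high probability.

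## 1 Introduction

Random unitaries are used in benchmarking, tomography and cryptography, and they serve as models of chaotic dynamics. Most applications need only a *unitary $k$-design*, an ensemble that imitates the first $k$ moments of the Haar measure. Circuits of independent random gates can produce designs in depth logarithmic in the number of qubits [SHH25, LL26]. A many-body system in the laboratory looks quite different. Its interactions are always on, and its randomness comes from a few parameters per site that drift continuously. Does this much weaker kind of randomness also produce designs, and how quickly?

Koor and Rebentrost [KR26] describe such systems by *stochastically evolving Hamiltonians* (SEHs), local Hamiltonians whose coefficients solve stochastic differential equations. They treat the noise as an obstacle to Hamiltonian learning. In their outlook they ask whether it can also be a resource, pointing to the designs of Onorati et al. [OBK+17], and they propose studying non-Markovian driving noise.

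The model of [OBK+17] has independent *white* noise in every two-qubit direction, so it is a continuum limit of a random circuit. The design time proved there is linear in $n$. In this paper we treat continuous noise, which may act on as little as one single-qubit term per site, and we prove a design time polylogarithmic in $n$.

### 1.1 Setting and main results

> **Problem.** Place $n$ qubits on a box in $\mathbb Z^d$ and let
> $$H(t)=H_0+\sum_{j\in J}\delta_j(t)H_j,$$
> where $H_0$ is a static local Hamiltonian, the $H_j$ are local, and $\boldsymbol\delta$ is a continuous Gaussian process. Let $U(t)$ be the propagator.
>
> **Goal.** Bound the time after which $U(t)$ is an approximate unitary $k$-design.

We work under three conditions, stated precisely in Definition 2.1. Condition (H) is a local commutator condition of Hörmander type. Condition (N1) bounds the size and roughness of the noise, and (N2) is its nondegeneracy. One constant $D$ controls all three. Throughout, $C$ and $c$ denote positive constants depending only on $d$ and $D$.

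**Result 1 (Designs).** *Assume (H), (N1) and (N2). Let $n\ge2$, $k\ge1$, $0<\varepsilon\le1/2$, and*
$$t\ \ge\ C\,k\,e^{C\sqrt{\log k}}\,\log^C(n/\varepsilon).$$
*Then the law of $U(t)$ is a mixture $(1-\varepsilon')\nu+\varepsilon'\nu'$, where $\varepsilon'\le\varepsilon$ and $\nu$ is a unitary $k$-design with relative error $\varepsilon$.*

The component $\nu'$ accounts for rare large excursions of the Gaussian noise. Without any conditioning, it follows that $U(t)$ is a design with diamond-norm error $O(\varepsilon)$. It also follows that an algorithm making $k$ adaptive queries to one realization of $U(t)$ has advantage $O(\varepsilon)$ in distinguishing it from a Haar unitary. Both are standard consequences of relative error [SHH25].

**Result 2 (Complexity growth).** *Assume (H), (N1) and (N2). Let $n\ge C$ and $\log^Cn\le t\le2^{n/2}$. With probability at least $1-2/n$, every circuit whose output has fidelity at least $1/2$ with $U(t)|0^n\rangle$ contains at least*
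$$\frac{n\,t}{e^{C\sqrt{\log t}}\,\log^Cn}$$
*two-qubit gates. The circuit may depend on the noise path, use ancillas, and have arbitrary connectivity.*

Thus the cost of reproducing a typical run grows almost in proportion to its space-time volume. This is the behaviour that Brown and Susskind predicted for chaotic systems [BS18]. Here it holds even when $H_0$ is integrable or classical.

There are two main difficulties. A spectral gap alone gives a design time of order $nk$, because the initial distance from the Haar average can be $e^{\Theta(nk)}$. In addition, the dynamics contains no exact local gates, so it cannot simply be read as a random circuit. The proof has three parts.

1. **Proposition 3.2** is a logarithmic Nash inequality. It says that a positive operator far from its Haar average is changed appreciably by many local gates.
2. **Proposition 4.3** shows that an operator nearly fixed by small smooth perturbations of the noise path is nearly fixed by exact local gates.
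3. **Proposition 5.2** combines these by resampling a small fraction of the noise. It shows that the *logarithm* of the purity, measured relative to the Haar average, contracts geometrically up to a negligible error. The factor $nk$ then enters only through $\log(nk)$.

### 1.2 Discussion and outlook

Result 1 leaves several questions open.

1. **Sharp rates.** Our exponent of $\log n$ is large. The factor $e^{C\sqrt{\log k}}$ comes only from Section 4.3, and we do not know whether it is needed.
2. **Rare excursions.** We do not prove the upper half of the relative-error bound for the unconditioned law.
3. **Other noise.** The pure Brownian coefficients in the learning problem of [KR26] have unbounded variance and violate (N1). Strictly band-limited noise violates (N2). Neither is covered.
4. **Symmetries.** Some condition like (H) is necessary. An XXZ chain with only $Z$ noise conserves magnetization and never forms even a 1-design. One can ask how fast such models mix within their symmetry class.

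## 2 Stochastically Evolving Hamiltonians and Unitary Designs

The letter $e$ denotes a nearest-neighbour edge of the box. Distance and connectedness refer to this graph.

**Definition 2.1.** Fix an integer $D\ge2$. The operator $H_0$ is a sum of Hermitian terms of norm at most $D$, one for each connected set of at most $D$ sites. Each $H_j$ is traceless and Hermitian, has norm at most 1, and is supported on a connected set $Z_j$ of at most $D$ sites. Each site lies in at most $D$ of the sets $Z_j$. Put
$$\mathcal B_0=\{H_j\}_{j\in J},\qquad \mathcal B_{r+1}=\mathcal B_r\cup\{i[A,A'],\ i[H_0,A]:A,A'\in\mathcal B_r\}.$$
The three conditions are as follows.

**(H)** Every non-identity Pauli operator on an edge $e$ is a real linear combination of at most $D$ elements of $\mathcal B_D$. These elements are supported within distance $D$ of $e$, and the coefficients have modulus at most $D$.

**(N1)** The process $\boldsymbol\delta$ is Gaussian with continuous paths. It satisfies $\mathbb E\delta_j(t)^2\le D$, and $\mathbb E(\delta_j(t)-\delta_j(s))^2\le D|t-s|^{1/D}$ for $|t-s|\le1$.

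**(N2)** For all smooth compactly supported $u,v:(0,\infty)\to\mathbb R^J$,
$$\Big(\int u\cdot v\,dt\Big)^2\le D\,\operatorname{Var}\Big(\int u\cdot\boldsymbol\delta\,dt\Big)\int\big(|v|^2+|v^{(D)}|^2\big)\,dt .$$

Condition (N2) says that the Cameron–Martin norm of the noise is dominated by a Sobolev norm.

**Example 2.2 (Hamiltonians).** Let $H_0$ be a nearest-neighbour Hamiltonian in which every edge carries a two-body Pauli term with coefficient bounded away from zero. Suppose the three Pauli operators at each site are among the $H_j$.

For a Pauli operator $P$, the map $\frac14[P,[P,\cdot]]$ keeps the strings that anticommute with $P$ and deletes the others. Two such maps at each end of an edge isolate the given term of $H_0$. At most two further commutators turn it into any two-body Pauli operator on that edge. So (H) holds for a suitable $D$.

For an Ising Hamiltonian $H_0=\sum J_{xy}\sigma^z_x\sigma^z_y+\sum\Omega_x\sigma^x_x$, with all $|J_{xy}|$ and $|\Omega_x|$ bounded below, noise on the $\sigma_x^z$ is enough. Indeed $i[H_0,\sigma^z_x]=2\Omega_x\sigma^y_x$, and the previous argument applies.

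**Example 2.3 (Noise).** Consider the Ornstein–Uhlenbeck equation
$$d\boldsymbol\delta=\gamma(\boldsymbol\delta_0-\boldsymbol\delta)\,dt+\boldsymbol G\,d\boldsymbol W,\qquad\boldsymbol\delta(0)=\boldsymbol\delta_0,$$
with $\gamma>0$ fixed. Suppose the entries of $\boldsymbol\delta_0$ and the diagonal of $\boldsymbol{GG}^T$ are bounded, and $\boldsymbol{GG}^T\succeq g_0I$ for a fixed $g_0>0$. Then (N1) is immediate.

For (N2), put $y(s)=\int_s^\infty e^{-\gamma(t-s)}u(t)\,dt$. The variance equals $\int_0^\infty|\boldsymbol G^Ty|^2$, while $\int u\cdot v=\int y\cdot(\gamma v+v')$. Cauchy–Schwarz gives (N2) for a suitable $D$.

For a stationary process, Cauchy–Schwarz in frequency gives (N2) whenever the spectral density matrix is at least $g_0(1+|\omega|)^{-a}I$ for a fixed $a$. This allows noise with any fixed number of derivatives. It also allows independent fractional Ornstein–Uhlenbeck processes with Hurst index in $[1/2,1)$.

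We next fix the notation for designs. We work with operators on $k$ copies of the system together with an arbitrary finite-dimensional reference, and write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Set
$$\pi(U)X=(U^{\otimes k}\otimes I)\,X\,(U^{\otimes k}\otimes I)^\dagger .$$
Let $\Pi$ be the Haar average of $\pi(U)$, and let $\Pi_e$ be its average over Haar unitaries on the edge $e$. Both are orthogonal projections. Define
$$\mathcal D(X)=\sum_e\|X-\Pi_eX\|_2^2 .$$

**Definition 2.4.** A law $\nu$ is a *$k$-design with relative error $\varepsilon$* if $(1-\varepsilon)\Pi\preceq\mathbb E_\nu\pi(U)\preceq(1+\varepsilon)\Pi$ in the completely positive order.

**Remark 2.5.** The closest earlier work is the following.

1. Onorati et al. [OBK+17] prove a design time $n\,\mathrm{poly}(k)$ for white noise in all two-site directions. The circuit gaps of [CHH+24, BH26] improve the dependence on $k$. Related Brownian models are studied in [JBS23, GSS24].
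2. Banchi, Burgarth and Kastoryano [BBK17] show, in a white-noise limit, that randomly driven controllable systems converge to designs. They compute the rate for a single-particle chain.
3. The logarithmic-depth constructions of [SHH25, LL26] use independent unitaries on isolated blocks. Shallow designs from less structured random circuits are studied in [LaR25, UC26, BW26]. We use [SHH25] and [BH26] as inputs.
4. Robust linear complexity growth for random circuits is proved in [CHH+24]. See [Li26] for later work on circuits and [LPC26] for Hamiltonian dynamics.

We know of no earlier proof of a design time sublinear in $n$ for a lattice Hamiltonian with static interactions and continuous field noise.

## 3 A Nash Inequality for Local Twirls

This section does not involve the Hamiltonian. We start from two facts about random circuits.

**Fact 3.1.**

(a) *Every $X$ satisfies $\|X-\Pi X\|_2^2\le C\,\mathcal D(X)$.*

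(b) *There is a sequence of edges $e_1,\dots,e_L$, in which each edge occurs at most $Ck\log(nk)$ times, such that $\Pi_{e_L}\cdots\Pi_{e_1}\preceq2\Pi$.*

*Derivation.* Order the box along a nearest-neighbour path. Baer and Haah [BH26] prove that the two brickwork layers on a path satisfy $\|\Pi_{\rm even}\Pi_{\rm odd}-\Pi\|\le1-c$, uniformly in the length and the representation. Hence
$$c\|X-\Pi X\|_2\le\|X-\Pi_{\rm even}X\|_2+\|X-\Pi_{\rm odd}X\|_2 .$$
The projections within one layer commute, which gives (a).

On $m$ qubits, distance $\lambda$ from $\Pi$ in this operator norm implies relative error at most $4^{mk}\lambda$ [BHH16]. So brickwork of depth $C(mk+\log n)$ has relative error at most $1/(2n)$.

Now cut the path into patches of $\Theta(\log(nk))$ qubits. The gluing theorem of [SHH25] says that two staggered layers of such designs, acting on pairs of adjacent patches, have relative error at most $1/2$. This gives (b). If $n=O(\log(nk))$, use brickwork on the whole path instead. $\square$

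**Proposition 3.2.** *Every nonzero $X\ge0$ satisfies*
$$\|X\|_2^2\,\log\frac{\|X\|_2^2}{\|\Pi X\|_2^2}\le Ck\log^2(nk)\,\mathcal D(X).$$

*Proof.* By continuity and scaling, assume $X>0$ and $\|X\|_2=1$. Let $\sigma=X^2$, and write $S(\cdot\|\cdot)$ for relative entropy. The facts about $S$ that we use are listed in Appendix A.

**Step 1: from the whole system to edges.** This chain-rule argument is due to LaRacuente [LaR22]. For every state $\rho>0$, the chain rule and data processing give
$$S(\sigma\|\Pi_e\rho)=S(\sigma\|\Pi_e\sigma)+S(\Pi_e\sigma\|\Pi_e\rho)\le S(\sigma\|\Pi_e\sigma)+S(\sigma\|\rho).$$
Iterate along the sequence of Fact 3.1(b), starting from $\rho=\sigma$. Operator monotonicity of the logarithm then gives
$$S(\sigma\|\Pi\sigma)\le\log2+\sum_{l=1}^LS(\sigma\|\Pi_{e_l}\sigma).\tag{1}$$
The operator $\sqrt{\Pi\sigma}$ is fixed by $\Pi$ and has Hilbert–Schmidt norm 1. Therefore
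$$S(\sigma\|\Pi\sigma)\ge-2\log\operatorname{tr}\big(X\sqrt{\Pi\sigma}\big)\ge-\log\|\Pi X\|_2^2.\tag{2}$$

**Step 2: one edge.** By Lemma A.1, $\sigma\le\kappa\,\Pi_e\sigma$ with $\kappa=(k+1)^{15}$. Put $R=\kappa L$ and
$$\rho=(\Pi_eX)^2+R^{-2}\,\Pi_e\sigma .$$
This operator is fixed by $\Pi_e$. Let $(s_x,|x\rangle)$ and $(r_y,|y\rangle)$ be the eigenpairs of $\sigma$ and $\rho$, and let $\psi(z)=z\log z-z+1$. The chain rule and Klein's inequality give
$$S(\sigma\|\Pi_e\sigma)\le S(\sigma\|\rho)+\operatorname{tr}\rho-1=\sum_{x,y}|\langle x|y\rangle|^2\,r_y\,\psi(s_x/r_y).$$
Treating the ranges $z\le4$, $4<z\le R^6$ and $z>R^6$ separately shows that
$$\psi(z)\le C(\log R)(\sqrt z-1)^2+R^{-3}z^2.$$
It follows that
$$S(\sigma\|\Pi_e\sigma)\le C(\log R)\,\|X-\sqrt\rho\|_2^2+R^{-3}\operatorname{tr}(\sigma^2\rho^{-1}).$$
Since $\sigma\le\kappa R^2\rho$, the last term is at most $\kappa/R=1/L$. The Powers–Størmer inequality gives $\|\sqrt\rho-\Pi_eX\|_2^2\le R^{-2}$. Hence
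$$S(\sigma\|\Pi_e\sigma)\le C\log(nk)\,\|X-\Pi_eX\|_2^2+C/L.\tag{3}$$

**Step 3: removing the additive constant.** Put $z=\|\Pi X\|_2^2$. Equations (1)–(3) give
$$\log(1/z)\le Ck\log^2(nk)\,\mathcal D(X)+C.$$
If $z<1/2$, then $\mathcal D(X)\ge c$ by Fact 3.1(a), and the constant can be absorbed. If $z\ge1/2$, the same fact gives $\log(1/z)\le2(1-z)\le C\mathcal D(X)$. $\square$

## 4 Local Gates under Stochastic Evolution

In Section 5 we shall split the noise into a background and many small independent pulses. Here we fix the background and determine which gates the pulses can produce.

The parameters are
$$p=1+\lceil\sqrt{\log k}\,\rceil,\qquad K=\lceil C_0^{\,p}\log(n/\varepsilon)\rceil,\qquad\tau=K^{-D-2},\qquad w=K^{-c_*},\qquad\eta=w^{D+2}.$$
We first choose the integer $c_*>D+2$ large in terms of $d$ and $D$, and then choose $C_0$ large. In this section, exponents written as $K^C$ do not depend on $c_*$. We write $\mathrm{poly}(K)$ for a power of $K$ that may depend on $c_*$. Neither depends on $C_0$. Note that $K/\log(nk/\varepsilon)$ can be made arbitrarily large by increasing $C_0$.

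### 4.1 Incorporating pulses

Fix a smooth bump $\varphi\ge0$ supported in $(0,1)$, symmetric about $1/2$, with integral 1. Put
$$\varphi_a(t)=(\eta/w)\,\varphi(t/w-a+1).$$
This pulse has area $\eta$ and is supported in $((a-1)w,aw)$. On the window $[0,\tau]$, consider
$$H^\xi(t)=\bar H(t)+\sum_{j\in J}\sum_{a=1}^{\tau/w}\xi_{ja}\,\varphi_a(t)H_j,\qquad\bar H(t)=H_0+\sum_j\bar\delta_j(t)H_j.\tag{4}$$
The $\bar\delta_j$ are fixed continuous functions, and we assume $|\bar\delta_j|\le K$ and $|\xi_{ja}|\le K$. Write $U^\xi(\tau,t)$ for the propagator from $t$ to $\tau$, and set
$$U^\xi=U^\xi(\tau,0),\qquad A^\xi(t)=U^\xi(\tau,t)\,A\,U^\xi(\tau,t)^\dagger,\qquad A(t)=A^0(t).$$
Then
$$A(\tau)=A,\qquad\frac d{dt}A(t)=\big(i[\bar H(t),A]\big)(t).\tag{5}$$

We measure errors in a norm that penalizes large supports. For a nonempty connected set $Z$, let
$$\|A\|_Z=\inf\Big\{\sum_SK^{|S\setminus Z|}\|A_S\|:\ A=\sum_SA_S\Big\},$$
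where $S\supseteq Z$ is connected and $A_S$ is supported on $S$. This norm is submultiplicative and invariant under adjoints. It dominates the operator norm, and equals it on operators supported on $Z$. For connected $Z'\supseteq Z$,
$$\|A\|_{Z'}\le\|A\|_Z\le K^{|Z'\setminus Z|}\|A\|_{Z'}.\tag{6}$$

For a Pauli string $Q$, let $s_Z(Q)$ be the least value of $|S\setminus Z|$ over connected sets $S\supseteq Z\cup\operatorname{supp}Q$. If $A=\sum_Qc_QQ$ and $|Z|\le C$, then
$$|c_Q|\le K^{-s_Z(Q)}\|A\|_Z,\qquad\#\{Q:s_Z(Q)=s\}\le C^{s+1}.\tag{7}$$
The first bound holds because only sets containing $\operatorname{supp}Q$ contribute to $c_Q$. The second is the usual count of connected sets in a graph of bounded degree.

**Lemma 4.1.** *Let $A$ be supported on a connected set $Z$ with $|Z|\le C$.*

(a) *$\|A^\xi(t)\|_Z\le2\|A\|$.*

(b) *$\|A^\xi(t)-A(t)\|_Z\le Cw\|A\|$.*

(c) *If $\xi$ and $\xi'$ agree at all $j$ with $\operatorname{dist}(Z_j,Z)\le K$, then $\|A^\xi(t)-A^{\xi'}(t)\|_Z\le C2^{-K/D}\|A\|$.*

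*Proof.* Expand $A^\xi(t)$ in a Dyson series of nested commutators with the local terms of $H^\xi$. Each local term has norm at most $2K$. A nested commutator vanishes unless each new term meets $Z$ or an earlier term, so at most $C^l\,l!$ sequences contribute at order $l$.

Each contribution has norm at most $(4K\tau)^l\|A\|/l!$ and adds at most $lD$ sites. The part of order $l$ therefore has $Z$-norm at most $(CK^{D+1}\tau)^l\|A\|\le2^{-l}\|A\|$. This proves (a).

Setting $\xi=0$ changes each coefficient by at most $CK\eta/w\le CKw$. By telescoping, the part of order $l$ changes by at most $Cwl2^{-l}\|A\|$, which proves (b). In (c), only orders $l\ge K/D$ are affected. $\square$

Let $B_j=\{j':\operatorname{dist}(Z_{j'},Z_j)\le K\}$, and let $\mathbf 1_{ja}$ be the coordinate vector. For $|\theta|\le1$ and $|\xi_{ja}|\le1$, define
$$g_{ja}(\theta,\xi)=U^{\xi+\theta\mathbf 1_{ja}}\,(U^\xi)^\dagger .$$

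**Lemma 4.2.** *We have*
$$\|g_{ja}(\theta,\xi)-1+i\theta\eta H_j(aw)\|_{Z_j}\le K^Cw\eta|\theta|.\tag{8}$$
*If $\xi$ and $\xi'$ agree on $B_j$, then*
$$\|g_{ja}(\theta,\xi')^\dagger g_{ja}(\theta,\xi)-1\|_{Z_j}\le C2^{-K/D}.\tag{9}$$

*Proof.* Duhamel's formula gives $\partial_\theta g_{ja}=-iM_\theta g_{ja}$, where
$$M_\theta=\int\varphi_a(t)\,H_j^{\xi+\theta\mathbf 1_{ja}}(t)\,dt .$$
Lemma 4.1(a) gives $\|M_\theta\|_{Z_j}\le2\eta$, so $\|g_{ja}-1\|_{Z_j}\le C\eta|\theta|$. Lemma 4.1(a,b), together with (5) and (6), gives $\|M_\theta-\eta H_j(aw)\|_{Z_j}\le K^Cw\eta$. Integrating in $\theta$ proves (8). For (9), compare the two differential equations using Lemma 4.1(c) and Grönwall's inequality. $\square$

For the rest of this section, fix an operator $f$ on the $k$ copies and the reference. Define
$$\ell(g)=\|\pi(g)f-f\|_2,\qquad q_e=\|f-\Pi_ef\|_2 .$$
We call $\ell(g)$ the *cost* of the unitary $g$. Cost is subadditive under products and unchanged by adjoints and phases. Moreover,
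$$q_e\le\sup_{v\text{ on }e}\ell(v)\le2q_e.\tag{10}$$

**Proposition 4.3.** *Let $\beta_j\ge0$. Suppose that for every $j$, $a$ and $|\theta|\le1$ there is a $\xi$ with $\ell(g_{ja}(\theta,\xi))\le\beta_j$. Then*
$$\mathcal D(f)\le\mathrm{poly}(K)\sum_j\beta_j^2 .$$

The next two subsections prove this proposition.

### 4.2 Incorporating commutators

We first obtain approximate rotations by a finite-difference form of the commutator method of Hörmander [Hör67].

**Lemma 4.4.** *Assume the hypothesis of Proposition 4.3. For every Pauli operator $P$ on an edge $e$ and every $|\theta|\le1$, there is a unitary $g$ with*
$$\|g-e^{i\theta P}\|_e\le K^{-3}|\theta|,\qquad\ell(g)\le\mathrm{poly}(K)\max_{\operatorname{dist}(Z_j,e)\le C}\beta_j .$$

*Proof.* We may assume $P\ne I$. Fix an expression for $P$ as in (H), and discard any zero terms. Let $Z$ be a ball of constant radius about $e$. Choose it to contain the supports of all subexpressions other than $H_0$ itself, and every $Z_j$ meeting those supports. All error terms in this proof are measured in $\|\cdot\|_Z$.

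Call a Hermitian operator $A$ with $\|A\|_Z\le C$ *$\alpha$-available* if, for every $|\theta|\le1$, some unitary $g$ satisfies
$$\|g-e^{i\theta A}\|_Z\le\alpha|\theta|,\qquad\ell(g)\le\mathrm{poly}(K)\max_{Z_j\subseteq Z}\beta_j.$$
For $|\theta|\le\alpha\le1$, this implies
$$g=1+i\theta A+O(\alpha|\theta|).\tag{11}$$
Conversely, suppose (11) can be achieved at such a cost for all $|\theta|\le\theta_0$, where $1/\mathrm{poly}(K)\le\theta_0\le\alpha\le1$. Then $A$ is $C\alpha$-available. To see this, put $m=\lceil1/\theta_0\rceil$, take the $m$th power of the gate for $\theta/m$, and telescope. Each factor has norm at most $1+C/m$.

Put $\alpha_r=w^{3^{-r}/2}$. Let $A\in\mathcal B_r$ be a subexpression, or an $H_j$ with $Z_j\subseteq Z$. We claim that $A(t)$ is $\alpha_r$-available for every multiple $t$ of $w$ in $[\tau-2^{-r-1}\tau,\tau]$. For $r=0$ this follows from (8), with $\theta_0=\eta$. Suppose it holds for some $r<D$, and write $\alpha=\alpha_r$.

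*The commutator $i[A,A']$.* Take gates $g,g'$ for $A(t),A'(t)$, with angles $s,s'$ satisfying $|s|=|s'|\le\alpha$. Then
$$gg'g^\dagger g'^\dagger=1+[g-1,g'-1]\,g^\dagger g'^\dagger=1+iss'\,(i[A,A'])(t)+O(\alpha|ss'|).$$
So $(i[A,A'])(t)$ is $C\alpha$-available.

*The commutator $i[H_0,A]$.* Choose a multiple $s$ of $w$ in $[\sqrt\alpha,2\sqrt\alpha]$. For large $c_*$ we have $s\le2^{-r-2}\tau$. Thus both $t$ and $t-s$ are covered by the induction hypothesis when $t\ge\tau-2^{-r-2}\tau$. Applying (5) twice gives
$$(i[H_0,A])(t)=\frac{A(t)-A(t-s)}s-\sum_jc_j\,(i[H_j,A])(t)+O(K^Cs),$$
where $c_j$ is the average of $\bar\delta_j$ over $[t-s,t]$.

Apart from the error term, the right side combines at most $C$ operators that are $C\alpha$-available, with coefficients at most $1/s$. For $|\theta|\le\alpha s^2$, the product of their gates equals
$$1+i\theta\,(i[H_0,A])(t)+O\big((\alpha/s+K^Cs)|\theta|\big).$$
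So $(i[H_0,A])(t)$ is $K^C\sqrt\alpha$-available.

For large $c_*$, both accuracies are at most $\alpha^{1/3}=\alpha_{r+1}$, which proves the claim. There are only $D$ rounds, so the cost factor remains $\mathrm{poly}(K)$.

Finally, take $t=\tau$ and form the linear combination in (H). This shows that $P$ is $C\alpha_D$-available. By (6), passing to $\|\cdot\|_e$ loses a factor $K^C$. For large $c_*$ the resulting accuracy is at most $K^{-3}$. $\square$

By the Cartan decomposition, every two-qubit unitary is, up to a phase, a product of at most $C$ Pauli rotations with angles at most 1. Hence every unitary on $e$ has an approximation with error $CK^{-3}$ in $\|\cdot\|_e$, at a cost of the same order as in Lemma 4.4.

### 4.3 Removing the errors

On $k$ copies, an error of size $K^{-3}$ can be amplified by a factor $k$. We therefore correct errors iteratively, in the spirit of the Solovay–Kitaev algorithm [DN06]. Long-range errors are left uncorrected and charged to $\mathcal D(f)$ itself. This is what allows the required precision to be independent of $n$.

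*Proof of Proposition 4.3.* Fix $e$ and write $s(Q)=s_e(Q)$. Put
$$\beta_e^*=\max_{\operatorname{dist}(Z_j,e)\le K}\beta_j,\qquad\Theta_e=\sum_{s\ge0}2^{-s}\max_{\operatorname{dist}(e',e)\le s}q_{e'} .$$

Let $Q\ne I$ be a Pauli string, and let $S$ be a connected set attaining $s(Q)$. Then
$$Q=\pm WPW^\dagger,\tag{12}$$
where $P$ is a Pauli operator on $e$ and $W$ is a product of $s(Q)$ Clifford gates on edges inside $S$. To obtain this, take a spanning tree of $S$ containing $e$, and clear its leaves outside $e$ one at a time.

**Step 1: short strings.** Suppose $s(Q)\le p$ and $|\theta|\le K^{-2}$. In $e^{i\theta Q}=We^{\pm i\theta P}W^\dagger$, replace $W$ by the product $\widetilde W$ of its approximate gates, and replace the rotation by its approximation $\tilde g$. Call the result $g_{Q,\theta}$. Since $g_{Q,\theta}-1=\widetilde W(\tilde g-1)\widetilde W^\dagger$,
$$\|g_{Q,\theta}-1-i\theta Q\|_S\le C(pK^{-3}+|\theta|)\,|\theta| .$$
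By (6),
$$\|g_{Q,\theta}-1-i\theta Q\|_e\le CK^{s(Q)-2}|\theta|,\qquad\ell(g_{Q,\theta})\le\mathrm{poly}(K)\,\beta^*_e.\tag{13}$$
For $Q=I$ we use the exact phase, which has zero cost.

**Step 2: a bound for all strings.** Write $A^{(k)}$ for the sum of $A$ over the $k$ copies. The operator $\Pi_ef$ commutes with $P^{(k)}$. Hence (10) and (12) give
$$\|[Q^{(k)},f]\|_2\le2k\,\|\pi(W^\dagger)f-\Pi_ef\|_2\le4k\,(s(Q)+1)\max_{\operatorname{dist}(e',e)\le s(Q)}q_{e'} .$$
For Hermitian $E=\sum_Qc_QQ$, we have $\ell(e^{iE})\le\|[E^{(k)},f]\|_2$. Let $E^>$ be the part of $E$ with $s(Q)>p$. Summing over strings with (7) yields
$$\ell(e^{iE})\le Ck\|E\|_e\Theta_e,\qquad\ell(e^{iE^>})\le Ck(C/K)^p\|E\|_e\Theta_e\le C\|E\|_e\Theta_e.\tag{14}$$
The last inequality uses $K/C\ge e^p$ and $p^2\ge\log k$.

**Step 3: iteration.** Let $m(x)$ be the supremum of $\ell(r)$ over unitaries $r$ with $\|r-1\|_e\le x$. Take such an $r$ with $x\le CK^{-3}$. The logarithm series gives $r=e^{iE}$, with $E=\sum c_QQ$ Hermitian and $\|E\|_e\le2x$. Define
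$$r_1=e^{iE^>}\prod_{s(Q)\le p}g_{Q,c_Q} .$$
By (7), the product has at most $C^{p+1}\le K$ factors, and $K^{s(Q)}|c_Q|\le2x$. In particular $\|E^>\|_e\le CKx$. Expanding and using (13), we get
$$\|r_1-1-iE\|_e\le C\big(K\cdot K^{-2}x+K^2x^2\big)\le Cx/K .$$
Hence $\|r_1^\dagger r-1\|_e\le x/2$. Equations (13) and (14) now give
$$m(x)\le m(x/2)+\mathrm{poly}(K)\,\beta^*_e+Cx\,\Theta_e .$$
Apply this $\lceil\log_2k\rceil\le K$ times, and bound the remaining term by the first part of (14). The result is
$$m(x)\le\mathrm{poly}(K)\,\beta_e^*+Cx\,\Theta_e .$$

**Step 4: summing over edges.** Every unitary $v$ on $e$ has an approximation $g$ of cost at most $\mathrm{poly}(K)\beta_e^*$, with $\|v^\dagger g-1\|_e\le CK^{-3}$. So (10) gives
$$q_e\le\mathrm{poly}(K)\,\beta_e^*+CK^{-3}\Theta_e .$$
Balls in $\mathbb Z^d$ grow polynomially, so
$$\sum_e\Theta_e^2\le C\mathcal D(f),\qquad\sum_e(\beta^*_e)^2\le CK^d\sum_j\beta_j^2.$$
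Square the bound on $q_e$, sum over $e$, and move the term $CK^{-6}\mathcal D(f)$ to the left side. $\square$

## 5 Unitary Designs under Stochastic Evolution

### 5.1 Contraction in one window

Let the $\xi_{ja}$ in (4) be independent standard Gaussians, each conditioned to lie in $[-K,K]$. Put $\Phi=\mathbb E_\xi\pi(U^\xi)$.

Averaging can reduce the Hilbert–Schmidt norm by a factor exponential in $n$. We must therefore bound truncation errors relative to the *averaged* operator. Positivity makes this possible.

**Lemma 5.1.** *Let $F\ge0$ be a bounded random operator, and let $r$ be a random unitary, possibly dependent on $F$. Suppose that $\|r-1\|_{Z_j}\le C2^{-K/D}$ always holds. Then*
$$\|\mathbb E[\pi(r)F-F]\|_2\le\mu\,\|\mathbb EF\|_2,\qquad\text{where }\mu=Ck2^{-K/D}\le1 .$$

*Proof.* Let $z$ be a random scalar with $|z|\le m$, and let $(z',F')$ be an independent copy of $(z,F)$. Since $\operatorname{tr}(FF')\ge0$,
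$$\|\mathbb E[zF]\|_2^2=\mathbb E[\bar zz'\operatorname{tr}(FF')]\le m^2\|\mathbb EF\|_2^2 .$$
By (7), the Pauli coefficients of $r-1$ are bounded by deterministic numbers whose sum $\mu_0$ is at most $C2^{-K/D}$.

Expand the $2k$ factors of $r$ and $r^\dagger$ in $\pi(r)F-F$. Every term has the form $z\,VFV'$ with $V$ and $V'$ deterministic unitaries. The bounds on the scalars $z$ sum to $(1+\mu_0)^{2k}-1\le\mu$. Apply the first estimate to each term. $\square$

Deducing exponential decay of a Rényi divergence from an entropy inequality is familiar for Markov semigroups [MF18]. We have no such semigroup, and we use partial resampling of the noise in its place.

**Proposition 5.2.** *For nonzero $X\ge0$, put $\Delta(X)=\log(\|X\|_2^2/\|\Pi X\|_2^2)$. There is a number $1\le\Gamma\le k\,\mathrm{poly}(K)$, independent of $X$, the reference system and the background, such that*
$$\Delta(\Phi X)\le(1-1/\Gamma)\,\Delta(X)+n\mu^2 .$$

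*Proof.* Normalize so that $\|\Pi X\|_2=1$.

**Step 1: partial resampling.** View $F(\xi)=\pi(U^\xi)X$ as a function of the independent vectors $\xi_j=(\xi_{ja})_a$. Let $F=\sum_{I\subseteq J}F_I$ be its orthogonal Efron–Stein decomposition [ES81], and put $a_I=\mathbb E\|F_I\|_2^2$. Then $F_\emptyset=\Phi X$ and $\sum_Ia_I=\|X\|_2^2$.

Let $b=\max_j|B_j|\le CK^d$ and $\lambda=1-1/(2b)$. Let $T_i$ be the averaging operator that keeps $\xi_i$ with probability $\lambda$ and resamples it otherwise. Define
$$f=\Big(\prod_{i\in J}T_i\Big)F=\sum_I\lambda^{|I|}F_I,\qquad f^j=\Big(\prod_{i\notin B_j}T_i\Big)F=\sum_I\lambda^{|I\setminus B_j|}F_I .$$
For every $\xi$, the operator $f(\xi)$ is positive and satisfies $\Pi f(\xi)=\Pi X$. Set
$$N=\mathbb E\|f\|_2^2=\sum_I\lambda^{2|I|}a_I,\qquad V_j=\sum_{I\cap B_j\ne\emptyset}\lambda^{2|I|}a_I .$$
Note that $N\ge\|\Phi X\|_2^2$.

Apply Jensen's inequality with the probability weights $\lambda^{2|I|}a_I/N$. Since $\lambda^{-2}\ge e^{1/b}$,
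$$\frac{\|X\|_2^2}N\ge\exp\Big(\frac1{bN}\sum_I|I|\,\lambda^{2|I|}a_I\Big).$$
A set $I$ meets at most $b|I|$ of the sets $B_j$. Therefore
$$\sum_jV_j\le b^2N\log\frac{\|X\|_2^2}N.\tag{15}$$

**Step 2: gates of small cost.** Fix $j$ and write $\xi=(x,y)$, where $x$ consists of the coordinates in $B_j$. Let $\zeta$ be another value of $x$ with $|\zeta_{ja}|\le1$. For $|\theta|\le1$, put
$$\zeta'=\zeta+\theta\mathbf 1_{ja},\qquad g=g_{ja}(\theta,(\zeta,0)).$$
For every value $y'$ of the other coordinates,
$$F(\zeta',y')=\pi(g)\,\pi(r)\,F(\zeta,y'),\qquad r=g^\dagger g_{ja}(\theta,(\zeta,y')).$$
Average over $y'$ obtained from $y$ by partial resampling. By (9) and Lemma 5.1,
$$\|f^j(\zeta',y)-\pi(g)f^j(\zeta,y)\|_2\le\mu\,\|f^j(\zeta,y)\|_2 .$$
The triangle inequality then gives
$$\|\pi(g)f(\xi)-f(\xi)\|_2\le2\|f^j(\zeta,y)-f(\xi)\|_2+\|f^j(\zeta',y)-f(\xi)\|_2+\mu\|f(\xi)\|_2 .$$

Now draw $\zeta_{ja}$ uniformly from $[-1,1]$, and draw the other coordinates of $\zeta$ from their original laws. Both $\zeta$ and $\zeta'$ have density at most $C$ with respect to the law of $x$. So for every $a$ and $\theta$, some choice of $\zeta$ makes the cost of $g$ on $f(\xi)$ at most
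$$\beta_j(\xi)=C\big(\mathbb E_{x'}\|f^j(x',y)-f(\xi)\|_2^2\big)^{1/2}+\mu\|f(\xi)\|_2,$$
where $x'$ is an independent copy of $x$.

The functions $f$ and $f^j$ have the same average over the coordinates in $B_j$. The mean square deviation of $f$ from this average is $V_j$. That of $f^j$ is at most $\lambda^{-2b}V_j\le4V_j$. Hence
$$\mathbb E\beta_j^2\le CV_j+C\mu^2N.\tag{16}$$

**Step 3: contraction.** Apply Propositions 3.2 and 4.3 to each $f(\xi)$, and take expectations. Convexity of $z\log z$, together with (15), (16) and $|J|\le Dn$, gives
$$N\log N\le\mathbb E\big[\|f\|_2^2\log\|f\|_2^2\big]\le(\Gamma-1)\,N\Big(\log\frac{\|X\|_2^2}N+n\mu^2\Big)$$
for some $\Gamma\le k\,\mathrm{poly}(K)$. Rearranging,
$$\log N\le(1-1/\Gamma)\,\Delta(X)+n\mu^2.$$
Since $\Delta(\Phi X)\le\log N$, the proposition follows. $\square$

### 5.2 From windows to designs

*Proof of Result 1.* Let $M=\lceil\Gamma\log(12nk/\varepsilon)\rceil$ and $T=2M\tau$. Then
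$$T\le k\,\mathrm{poly}(K)\le Ck\,e^{C\sqrt{\log k}}\log^C(n/\varepsilon).$$
It suffices to treat every $t\ge T$.

**Step 1: splitting the noise.** Use the pulses $\varphi_a$ for $1\le a\le T/w$. Suppose $v_j=\sum_ac_{ja}\varphi_a$ with $\sum c_{ja}^2=1$. The pulses have disjoint supports, so
$$\int\big(|v|^2+|v^{(D)}|^2\big)\le C\eta^2w^{-1-2D}=Cw^3\le1/D .$$
Maximizing (N2) over the $c_{ja}$ gives
$$\sum_{j,a}\Big(\int u_j\varphi_a\Big)^2\le\operatorname{Var}\Big(\int u\cdot\boldsymbol\delta\Big).$$
Thus the covariance kernel of $\boldsymbol\delta$ remains positive semidefinite after the covariance of the pulses is subtracted. Consequently, in law,
$$\delta_j=\bar\delta_j+\sum_a\xi_{ja}\varphi_a,$$
where the $\xi_{ja}$ are independent standard Gaussians and $\bar{\boldsymbol\delta}$ is a Gaussian process independent of them. By independence, $\bar{\boldsymbol\delta}$ satisfies the moment bounds in (N1), so it has a continuous version.

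Let $\mathcal G$ be the event that all $|\xi_{ja}|\le K$ and all $|\bar\delta_j|\le K$ on $[0,T]$. The Gaussian tail bound in Appendix A and a union bound give
$$\Pr(\mathcal G^c)\le nk\,\mathrm{poly}(K)\,e^{-cK^2}\le\varepsilon .$$
Let $\nu$ be the law of $U(t)$ given $\mathcal G$. Relative-error bounds are preserved under mixtures, so we may also condition on $\bar{\boldsymbol\delta}$.

The evolution after time $T$ is then a fixed unitary, which does not affect the relative error. The $2M$ windows before $T$ are independent, and each has the form treated in Proposition 5.2.

**Step 2: the Hilbert–Schmidt bound.** Let $\Psi_1$ and $\Psi_2$ be the averaged channels of the first and the last $M$ windows. Lemma A.1 gives $\Delta(X)\le3nk$ for every nonzero $X\ge0$. Iterating Proposition 5.2,
$$\Delta(\Psi_1X)\le3nk\,e^{-M/\Gamma}+\Gamma n\mu^2\le\varepsilon/2 .$$
Here $\Gamma n\mu^2\le nk^3\,\mathrm{poly}(K)\,4^{-K/D}\le\varepsilon/4$ by the choice of $C_0$. Since $\Pi\Psi_1=\Pi$, Pythagoras' theorem gives
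$$\|(\Psi_1-\Pi)X\|_2^2\le\varepsilon\,\|\Pi X\|_2^2.\tag{17}$$

The inverse of a window propagator is generated by $-H^\xi(\tau-t)$. This Hamiltonian again has the form (4), and (H) is unaffected by the change of sign. So (17) also holds for the adjoint channel $\Psi_2^*$.

**Step 3: relative error.** We have $\Psi_2\Psi_1-\Pi=(\Psi_2-\Pi)(\Psi_1-\Pi)$. For $X,Y>0$, Cauchy–Schwarz therefore gives
$$\big|\operatorname{tr}Y(\Psi_2\Psi_1-\Pi)(X)\big|\le\varepsilon\,\|\Pi X\|_2\|\Pi Y\|_2.\tag{18}$$
Put $A=\Pi X$ and $B=\Pi Y$, and define $R>0$ by
$$R^2=A^{-1/2}\big(A^{1/2}BA^{1/2}\big)^{1/2}A^{-1/2}.$$
Then $RAR=R^{-1}BR^{-1}$, and $R$ commutes with every $U^{\otimes k}\otimes I$.

Replace $(X,Y)$ in (18) by $(RXR,\,R^{-1}YR^{-1})$. The left side does not change, and the right side becomes $\varepsilon\operatorname{tr}(AB)$. Hence
$$\big|\operatorname{tr}Y(\Psi_2\Psi_1-\Pi)(X)\big|\le\varepsilon\operatorname{tr}Y\,\Pi(X).$$
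By continuity this holds for all $X,Y\ge0$. The reference system was arbitrary, so
$$(1-\varepsilon)\Pi\preceq\Psi_2\Psi_1\preceq(1+\varepsilon)\Pi.\qquad\square$$

### 5.3 Circuit complexity

*Proof of Result 2.* We use the counting argument of [BHH16, BCH+21]. Take $\varepsilon=1/n$, and let $k$ be the largest order allowed by Result 1 at time $t$. Then
$$\frac{t}{e^{C\sqrt{\log t}}\log^Cn}\le k\le t\le2^{n/2}.$$
Put $|\phi\rangle=U(t)|0^n\rangle$. For every fixed state $\rho$, the design property gives $\mathbb E_\nu\langle\phi|\rho|\phi\rangle^k\le2\,k!\,2^{-nk}$. By Markov's inequality,
$$\Pr\nolimits_\nu\big[\langle\phi|\rho|\phi\rangle\ge1/4\big]\le2\cdot2^{2k-nk/2}.$$

A circuit with $s$ gates touches at most $2s$ ancillas. Discretizing each gate to precision $c/s$ gives a $1/4$-net, in trace distance, of the possible output states. This net has size at most $(C(n+s))^{Cs}$, which is at most $2^{nk/4}$ for $s=\lfloor c\,nk/\log(nk)\rfloor$.

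By a union bound, for large $n$ the $\nu$-probability that some circuit of this size reaches fidelity $1/2$ is at most $1/n$. The component $\nu'$ contributes at most another $1/n$. Finally, the factor $\log(nk)$ is absorbed by increasing $C$. $\square$

## A Standard Facts

**Relative entropy.** For positive definite operators, $S(\sigma\|\rho)=\operatorname{tr}\sigma(\log\sigma-\log\rho)$. We use the following facts.

- Data processing: $S$ does not increase under quantum channels.
- Klein's inequality: $S(\sigma\|\rho)\ge\operatorname{tr}\sigma-\operatorname{tr}\rho$.
- For states, $S(\sigma\|\rho)\ge-2\log\operatorname{tr}(\sqrt\sigma\sqrt\rho)$.
- The Powers–Størmer inequality: $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ for $A,B\ge0$.
- The chain rule: if $\Pi_e\rho=\rho$, then $S(\sigma\|\rho)=S(\sigma\|\Pi_e\sigma)+S(\Pi_e\sigma\|\rho)$. This holds because $\Pi_e$ is self-adjoint and fixes both $\log\rho$ and $\log\Pi_e\sigma$.

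**Gaussian suprema.** Under (N1), Dudley's entropy bound gives $\mathbb E\sup_{t\in[s,s+1]}|\delta_j(t)|\le C$. The Borell–TIS inequality then gives
$$\Pr\Big[\sup_{t\in[s,s+1]}|\delta_j(t)|>K\Big]\le Ce^{-cK^2}.$$

**Lemma A.1.** *Every $X\ge0$ satisfies $X\le4^{nk}\,\Pi X$ and $X\le(k+1)^{15}\,\Pi_eX$.*

*Proof.* Consider either of the two groups. Let $\chi=\sum_\lambda d_\lambda\overline{\chi_\lambda}$, where the sum runs over the distinct irreducible representations in $U^{\otimes k}$, with dimensions $d_\lambda$ and characters $\chi_\lambda$. Schur orthogonality gives
$$\int\chi(U)\,U^{\otimes k}\,dU=I,\qquad\int|\chi|^2\,dU=\sum_\lambda d_\lambda^2=:\kappa.$$
By Cauchy–Schwarz, all vectors $x,y$ satisfy
$$|\langle y|x\rangle|^2\le\kappa\int|\langle y|U^{\otimes k}\otimes I|x\rangle|^2\,dU .$$
So $X$ is at most $\kappa$ times its twirl. Finally, $\kappa$ is the dimension of the span of the operators $U^{\otimes k}$. This is at most $4^{nk}$ for the full group, and at most $\binom{k+15}{15}\le(k+1)^{15}$ for two-qubit unitaries. $\square$
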